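\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\def\NN{\mathbb N}
\def\ZZ{\mathbb Z}
\def\RR{\mathbb R}
\def\EE{\mathbb E}
\def\HH{\mathcal H}
\def\cE{\mathcal E}
\def\cD{\mathcal D}
\def\cL{\mathcal L}
\def\cP{\mathcal P}
\def\cR{\mathcal R}
\def\ft{f_\rho^\phi}
\DeclareMathOperator{\sgn}{sgn}

\title{The Exponent of the Loss and the Curse of Dimensionality for Classification on Korobov Space}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
We study classification by norm-constrained shallow ReLU networks with the loss $\phi(v)=(1-v)_+^\eta$, $\eta>1$, when the regression function lies in the Korobov space $X^{2,p}([-1,1]^d)$. The learning rate depends on whether $q=\eta/(\eta-1)$ is an integer. For $2\le p\le\infty$ we determine the worst-case excess misclassification error up to logarithms. With $N$ samples and the best norm bound, it is $N^{-(d+3)/(4d+6)}$ if $q\in\NN$ or $4q\ge d+7$, and $N^{-q(d+3)/(d^2+7d+6q)}$ otherwise. Thus $\eta=2,\frac32,\frac43,\dots$ are the only losses in this family whose learning exponent does not tend to zero with the dimension. This dichotomy holds for all $1\le p\le\infty$ and persists under Tsybakov noise conditions. The proofs combine a composition theorem for Korobov spaces with a geometric construction that forces the empirical minimizer to take wrong signs.
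\end{abstract}

\section{Introduction}

Mixed smoothness is a standard assumption for obtaining learning exponents that do not degenerate in high dimension. In classification it can be imposed on the probability of a label, or on the function that a convex loss asks us to learn. The first is a property of the data, while the second also depends on the loss. We ask for which losses the first assumption is enough.

Let $D=[-1,1]^d$ with $d\ge2$, and let $\rho$ be a Borel probability measure on $D\times\{-1,1\}$ with marginal $\rho_X$ and regression function $f_\rho(x)=\EE(y\mid x)$. The misclassification error $\cR(\mathcal C)=\mathrm{Prob}\{\mathcal C(x)\ne y\}$ is minimized by the Bayes rule $f_c=\sgn f_\rho$, where $\sgn0=1$. For the $\eta$-norm loss $\phi(v)=(1-v)_+^\eta$ with $\eta>1$, put
\[
q=\frac{\eta}{\eta-1},\qquad a=q-1=\frac1{\eta-1}.
\]
The generalization error $\cE(f)=\int\phi(yf(x))\,d\rho$ is minimized by the target function \cite{CWYZ}
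\begin{equation}\label{link}
\ft=G(f_\rho),\qquad G(t)=\frac{(1+t)^a-(1-t)^a}{(1+t)^a+(1-t)^a}.
\end{equation}

With $\sigma(t)=\max\{t,0\}$, our hypothesis space consists of the shallow networks of any finite width and total weight at most $M$:
\[
\HH_M=\Big\{\beta_0+\sum_{k\ge1}\beta_k\sigma(\alpha_k\cdot x-b_k):\ \|\alpha_k\|_1\le1,\ 0\le b_k\le1,\ \sum_{k\ge1}|\beta_k|\le M\Big\}.
\]

\begin{definition}
The \textbf{Korobov space} $X^{2,p}(D)$ is the set of $F\in C(D)$ that vanish on $\partial D$ and have weak derivatives $\partial^kF\in L_p(D)$ for all $k\in\{0,1,2\}^d$. Its norm is $\|\partial_1^2\cdots\partial_d^2F\|_{L_p(D)}+\|F\|_{L_p(D)}$. We write $\cP_p$ for the set of all $\rho$ whose regression function has a version in $X^{2,p}(D)$ with values in $[-1,1]$ and norm at most $R$. The marginal $\rho_X$ is arbitrary.
\end{definition}

The closest earlier work is that of Liu \cite{Liu}, which builds on \cite{LMZ}. It derives classification rates for the $\eta$-norm loss from a decay hypothesis on the approximation error, modelled on the case in which $\ft$ is a Korobov function. Yang and Zhou \cite{YZ} obtained optimal least squares rates for norm-constrained shallow networks on H\"older and variation spaces. More recent work treats shallow networks on Sobolev spaces \cite{LLS} and deep networks on classes of mixed smoothness \cite{YF}. It is also known that minimizing a convex loss over a restricted class can give a poor classifier \cite{BLSS}, and that label probabilities close to zero affect the rates for cross-entropy \cite{BS}.

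We are not aware of earlier work on whether the map \eqref{link} preserves mixed smoothness, or on the consequences for the classifier. We settle the first question for all $\eta,d,p$. We then prove matching upper and lower bounds for the misclassification error of the algorithm itself.

\section{Main Results}

Throughout, $R\ge R_0$ is fixed, where $R_0$ depends only on $d$ and $\eta$. Positive constants $c,C$ may change from line to line. They depend on $d$ and $\eta$, and in upper bounds for Korobov functions also on $p$ and $R$. Put
\[
\gamma=\frac{d+7-4q}{2}=\frac{d+3}2-2a.
\]
We call $(\eta,d)$ \emph{singular} if $q\notin\NN$ and $\gamma>0$, and \emph{regular} otherwise.

\subsection{Regularity and approximation of the target function}

\begin{theorem}\label{Thm1}
Let $1\le p\le\infty$. Then $G(F)\in X^{2,p}(D)$ for every $F\in X^{2,p}(D)$ with $|F|\le1$ if and only if $q\in\NN$ or $q>d+1$. In all other cases there is an $F\in X^{2,\infty}(D)$ with $|F|\le1$ and $G(F)\notin X^{2,1}(D)$.
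\end{theorem}

The next result measures the effect on the approximation error
\[
\cD(\HH_M)=\inf_{f\in\HH_M}\{\cE(f)-\cE(\ft)\}.
\]

\begin{theorem}\label{Thm2}
Let $2\le p\le\infty$.
\begin{enumerate}
\item[(i)] In the regular case, $\cD(\HH_M)\le\epsilon$ for all $\rho\in\cP_p$, $0<\epsilon\le\frac12$ and $M\ge C\log^C(2/\epsilon)$. If $q\in\NN$, this also holds for $1\le p<2$.
\item[(ii)] In the singular case, for $M\ge2$,
\[
cM^{-2q/\gamma}(\log M)^{-C}\le\sup_{\rho\in\cP_p}\cD(\HH_M)\le CM^{-2q/\gamma}(\log M)^C.
\]
\end{enumerate}
\end{theorem}

The lower bound is proved in Section \ref{hard}. Theorem \ref{Thm1} and the upper bounds are proved in the appendix.

\subsection{Exact learning exponent}

Given an independent sample $z=\{(x_i,y_i)\}_{i=1}^N$ from $\rho$, let
\[
f_z\in\arg\min_{f\in\HH_M}\cE_z(f),\qquad \cE_z(f)=\frac1N\sum_{i=1}^N\phi(y_if(x_i)).
\]
On a finite set of points, the value vectors of $\HH_M$ form a compact convex set plus the constants, and one may assume $|\beta_0|\le M+1$ when minimizing. So a minimizer exists, and by Carath\'eodory's theorem $N+1$ neurons suffice. Our results hold for every measurable choice of $f_z$. In particular they cover minimization at any width $m\ge N+1$. Define
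\[
\cL(N,M)=\sup_{\rho\in\cP_p}\EE\{\cR(\sgn f_z)-\cR(f_c)\},\qquad
\varepsilon=M^{\frac d{2d+3}}N^{-\frac{d+3}{4d+6}}.
\]
The symbol $\approx$ means that the ratio of the two sides lies between $(\log N)^{-C}$ and $(\log N)^C$ for all large $N$.

\begin{theorem}\label{Thm3}
Let $2\le p\le\infty$. Then $\inf_{M\ge1}\cL(N,M)\approx N^{-\kappa}$, where
\begin{equation}\label{kappa}
\kappa=\begin{cases}
\dfrac{d+3}{4d+6},& q\in\NN\ \text{ or }\ 4q\ge d+7,\\[3mm]
\dfrac{q(d+3)}{d^2+7d+6q},& q\notin\NN\ \text{ and }\ 4q<d+7.
\end{cases}
\end{equation}
In the singular case we have, uniformly in $M\ge1$,
\begin{equation}\label{curve}
\cL(N,M)\approx\min\{1,\ M^{-q/\gamma}+\varepsilon\}.
\end{equation}
For $1\le p<2$ all the lower bounds remain valid, and so does the upper bound when $q\in\NN$.
\end{theorem}

For example, when $d=100$ both $\eta=3/2$ and $\eta=2$ have $\kappa>0.25$, whereas the intermediate loss $\eta=5/3$ has $\kappa<0.025$.

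\subsection{Misclassification rate under noise conditions}

If $|f_\rho|\ge t_0>0$ almost everywhere, then the Tsybakov condition
\[
\rho_X\{0<|f_\rho|\le t_0u\}\le u^\theta,\qquad u>0,
\]
holds for every $\theta>0$. Define $\cL_{t_0}(N,M)$ like $\cL(N,M)$, with the supremum restricted to such distributions.

\begin{theorem}\label{Thm4}
There is $t_0=t_0(d,\eta)>0$ such that the following holds for $1\le p\le\infty$ and all large $N$. If $q\in\NN$, then
\[
\inf_{M\ge1}\cL_{t_0}(N,M)\le(\log N)^CN^{-\frac{d+3}{2d+3}}.
\]
If $q\notin\NN$ and $d>4q$, then
\[
\inf_{M\ge1}\cL_{t_0}(N,M)\ge cN^{-6q/d}.
\]
\end{theorem}

\section{Proof of Main Results}

\subsection{General error bounds}

The function $G$ is an odd increasing homeomorphism of $[-1,1]$, with $|G(t)|\asymp|t|$ and
\begin{equation}\label{endpoint}
1-G(1-u)=\frac{2u^a}{(2-u)^a+u^a}.
\end{equation}
We have $\cE(f)-\cE(\ft)=\int Q_{f_\rho(x)}(f(x))\,d\rho_X$, where
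\[
Q_t(v)=\sum_{y=\pm1}\frac{1+yt}2\,[\phi(yv)-\phi(yG(t))].
\]
Let $\varrho(u)=\min\{u^2,|u|\}$, and note that $|u|\le\varrho(u)+\sqrt{\varrho(u)}$.

\begin{lemma}\label{loss}
Let $|t|\le1$ and $u=1-|t|$.
\begin{enumerate}
\item[(a)] If $u>0$, then $Q_t(v)\ge cu^q\varrho\big((v-G(t))/u^a\big)$ for all $v\in\RR$.
\item[(b)] $Q_t(\sgn t)\le Cu^q$. If $|G(t)|\le\frac12$ and $|v|\le1$, then $Q_t(v)\le C(v-G(t))^2$.
\item[(c)] If $|v|\le1$, then $\sum_y\frac{1+yt}2[\phi(yv)-\phi(yG(t))]^2\le CQ_t(v)$.
\item[(d)] If $tv\le0$, then $Q_t(v)\ge ct^2$.
\end{enumerate}
\end{lemma}

\begin{proof}
For $v,w\ge0$, not both zero, homogeneity and Taylor's formula give
\[
\Gamma(v,w):=v^\eta-w^\eta-\eta w^{\eta-1}(v-w)\asymp(v+w)^{\eta-2}(v-w)^2.
\]
Since $Q_t'(G(t))=0$, we have
\[
Q_t(v)=\sum_y\frac{1+yt}2\,\Gamma(1-yv,1-yG(t)),\qquad |v|\le1.
\]
This gives the second part of (b). It also gives (c), because $(v^\eta-w^\eta)^2\le C\Gamma(v,w)$ on $[0,2]^2$.

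For the rest assume $t\ge0$ and put $w=1-G(t)\asymp u^a$. When $|v-G(t)|\le w$, the term $y=1$ is at least $cw^{\eta-2}(v-G(t))^2$. Convexity and $a\eta=q$ give (a). Next, $Q_t(1)\le\frac u2[2^\eta-(2-w)^\eta]\le Cu^q$. Finally, $v\le0$ implies $Q_t(v)\ge Q_t(0)\ge\frac12\Gamma(1,w)\ge ct^2$.
\end{proof}

The excess misclassification error of $\sgn f$ is the integral of $|f_\rho|$ over $\{\sgn f\ne f_c\}$. So (d) yields the usual comparison inequalities (cf.\ \cite{CWYZ}):
\begin{equation}\label{compare}
\cR(\sgn f)-\cR(f_c)\le\begin{cases}
C(\cE(f)-\cE(\ft))^{1/2}&\text{always},\\
Ct_0^{-1}(\cE(f)-\cE(\ft))&\text{if }|f_\rho|\ge t_0\text{ a.e.}
\end{cases}
\end{equation}

We use two approximation facts. First, suppose that $g$ is Lipschitz on $[-1,1]$, that $g'$ has bounded variation, and that $\|\alpha\|_1\le1$. Taylor's formula at $0$ shows that
\begin{equation}\label{univariate}
g(\alpha\cdot x)\in\overline{\HH_M}\quad\text{for}\quad M=2\|g'\|_\infty+\mathrm{Var}(g'),
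\end{equation}
where the closure is taken in $C(D)$. The second fact is proved in the appendix and holds also in dimension one.

\begin{lemma}\label{ridge}
Let $F\in C(\RR^d)$ be supported in $[-2,2]^d$, and let $0<\epsilon\le1\le n$. There is $f\in\HH_M$ with $\|F-f\|_{L_\infty(D)}\le\epsilon$ in each of the following cases:
\begin{enumerate}
\item[(a)] $\|\partial^kF\|_{L_1}\le1$ for all $k\in\{0,1,2\}^d$, and $M=C\log(2/\epsilon)$;
\item[(b)] $\|\partial^kF\|_{L_2}\le n^{\|k\|_1}$ for all $k\in\{0,1,2\}^d$, and $M=Cn^{(d+3)/2}\log(2n/\epsilon)$.
\end{enumerate}
\end{lemma}

Let $\pi f=\max\{-1,\min\{1,f\}\}$, so that $\phi(y\pi f)\le\phi(yf)$. The next lemma follows the localization argument used for least squares in \cite{YZ}. We keep an additional nonnegative term on the left, which the lower bound will need.

\begin{lemma}\label{oracle}
For every $\rho$, $N\ge2$ and $1\le M\le N^2$,
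\[
\EE\Big\{\cE(\pi f_z)-\cE(\ft)+2[\cE_z(f_z)-\cE_z(\pi f_z)]\Big\}\le2\cD(\HH_M)+C\varepsilon^2\log N.
\]
\end{lemma}

\begin{proof}
By \cite[Theorem 3]{Siegel}, each $f\in\HH_M$ is, apart from its constant term, uniformly within $CMm^{-(d+3)/(2d)}$ of a network with $m$ neurons, bounded inner parameters and total weight at most $CM$. After truncation we may assume $|\beta_0|\le M+1$. Rounding the parameters gives, for the uniform covering numbers and $\epsilon\le1$,
\[
\log\mathcal N(\epsilon,\pi\HH_M)\le C(M/\epsilon)^{2d/(d+3)}\log(2M/\epsilon).
\]
The same bound holds for the bracketing entropy of the functions $\ell=\phi(y\pi f)-\phi(y\ft)$, $f\in\HH_M$. These are uniformly bounded, and $\EE\ell^2\le C\EE\ell$ by Lemma \ref{loss}(c).

By \cite[Lemma 3.4.2]{VW}, the expected Rademacher average of $\{\ell:\EE\ell^2\le r\}$ is at most $CN^{-1/2}J(1+J/(r\sqrt N))$. Here $J=\int_0^{\sqrt r}(1+\log\mathcal N_{[\,]}(\epsilon))^{1/2}d\epsilon$. For $1/N\le r\le C$,
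\[
N^{-1/2}J\le\Psi(r):=CM^{\frac d{d+3}}r^{\frac3{2d+6}}\sqrt{\frac{\log N}N}.
\]
Thus a constant multiple of $\Psi$ bounds the Rademacher average for all $r$ beyond its fixed point $r^*$, and $1/N\le r^*\le C\varepsilon^2\log N$. Under these boundedness, variance and sub-root conditions, \cite[Theorem 3.3]{BBM} states that with probability at least $1-e^{-t}$, every $\ell$ satisfies
\[
\EE\ell\le\frac2N\sum_i\ell(x_i,y_i)+C(r^*+t/N).
\]
Apply this to $f_z$ and integrate the tail. The left side of the lemma is then at most $2\EE[\cE_z(f_z)-\cE_z(\ft)]+Cr^*$. It remains to use $\cE_z(f_z)\le\cE_z(f)$ for each fixed $f\in\HH_M$.
\end{proof}

Fix a smooth function $0\le\zeta_0\le1$ that equals $1$ on $[0,\frac12]^d$ and is supported in the interior of $D$. The next lemma gives lower bounds when $M$ is too large or too small.

\begin{lemma}\label{easy}
(a) Let $m\ge2$ be an integer, $1\le\nu\le N/m^d$, and $M\ge C\nu^{-1/2}m^{(d+3)/2}\log m$. There is $\rho\in\cP_p$ with $f_\rho=\frac12\nu^{-1/2}$ a.e.\ whose expected excess misclassification error is at least $c\nu^{1/2}m^d/N$.

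(b) For every $M_0$ there is a $\rho$ with $f_\rho\in X^{2,\infty}(D)$, $|f_\rho|\le1$ on $D$ and $|f_\rho|=1$ a.e., whose expected excess misclassification error is at least $1/12$ for all $N$ and all $M\le M_0$.
\end{lemma}

\begin{proof}
(a) Take a grid of $m^d$ points with spacing $1/(2m)$ in $[0,\frac12]^d$. Any vector $v$ of values on this grid is attained by a network of weight $Cm^{3/2}(\log m)\|v\|_2$. To see this, interpolate $v$ by disjoint smooth bumps and apply Lemma \ref{ridge}(b), leaving a residual of norm at most $\|v\|_2/2$. Then iterate, and use that the set of value vectors is closed.

Give each grid point mass $\nu/N$, and add any remaining mass to one of them. Let $f_\rho=\delta\zeta_0$ with $\delta=\frac12\nu^{-1/2}$. Let $N_i$ be the number of samples at the $i$th point and $t_i$ their mean label, with $t_i=0$ if $N_i=0$. Then
\[
\EE t_i^2\le\delta^2+2\EE(N_i+1)^{-1}\le3/\nu.
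\]
By Markov's inequality, with probability at least $1-1/120$ the vector $(G(t_i))_i$ is attained in $\HH_M$. On this event $f_z$ minimizes the empirical loss at each point separately. By Lemma \ref{loss}(d), it is negative wherever $t_i<0$.

Consider a point of mass $\nu/N$. If its labels were unbiased, the event $t_i<0$ would have probability at least $\frac14(1-e^{-1})$. The likelihood ratio of that model with respect to ours has second moment
\[
\Big(1+\frac\nu N\,\frac{\delta^2}{1-\delta^2}\Big)^N\le e^{1/3}.
\]
The Cauchy--Schwarz inequality gives $\mathrm{Prob}\{t_i<0\}\ge1/60$. So the expected excess error is at least $(m^d-1)\nu\delta/(120N)$.

(b) Put mass $3/4$ at $0$ with label $1$, and mass $1/4$ at $re_1$ with label $-1$. Take $f_\rho$ smooth with these values. If $f\in\HH_M$ classifies both points correctly, then $|f|\le M_0r$ at both, so $\cE_z(f)\ge(1-M_0r)_+^\eta$. With probability at least $1/3$ the mean label is at least $1/4$. Some constant then has empirical error at most $1-c$, by Lemma \ref{loss}(d). For small $r$, the function $f_z$ therefore misclassifies a point on this event.
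\end{proof}

We will use (b) with an $M_0$ depending only on $d$ and $\eta$, and choose $R_0$ afterwards.

\subsection{A family of hard distributions}\label{hard}

In this subsection $(\eta,d)$ is singular and $M\ge M_0$ is large. The idea is as follows. A sum of small univariate oscillations has bounded Korobov norm, but its $a$th power contains an interaction of all $d$ variables. This occurs where $f_\rho$ is close to $1$, so it does not by itself produce wrong signs. We then move the data points slightly, so that a steep sawtooth function fits the interaction. The minimizer has to adopt the slopes of this sawtooth, and its weight does not suffice to switch them off elsewhere.

\medskip\noindent\textbf{The points.}
Let $L$ be a large even constant, fixed in Lemma \ref{geometry}. Put
\[
n=L\big\lceil(M\log^dM)^{1/\gamma}\big\rceil,\qquad s=n^{-2},\qquad h=\frac1{4n},\qquad S=\frac M{200n},
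\]
so that
\begin{equation}\label{scale}
M\asymp n^\gamma(\log n)^{-d}=s^an^{(d+3)/2}(\log n)^{-d}.
\end{equation}
Choose a set $\Theta$ of $L$ numbers in $[\frac14,\frac13]$ and let
\[
Y=\{(\pm\vartheta^2,\pm\vartheta,\pm\tfrac14,\dots,\pm\tfrac14):\vartheta\in\Theta\}\subset\RR^d,
\]
with all choices of signs. The planar points $(\pm\vartheta^2,\pm\vartheta)$ lie on two parabolas, so no five are collinear. By compactness there is $r=r(L)\in(0,\frac1{32}]$ such that no line meets five of the horizontal segments of half-length $r$ centred at them.

For $0\le i<L$ define
\[
\Omega_i=\Big\{h(k+y)+\frac i{2L}e_2:\ y\in Y,\ k\in\{1,\dots,n\}^d,\ k_2\le n/L\Big\}\subset[0,\tfrac12]^d.
\]
The shift is a multiple of $h$, and $\frac i{2L}\le x_2\le\frac i{2L}+\frac1{3L}$ on $\Omega_i$.

There are signs $\varsigma_0,\dots,\varsigma_{L-1}$ with sum zero such that, with an absolute constant $C$,
\begin{equation}\label{signs}
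\Big|\sum_{i\in I}\varsigma_i\,\mathbf 1\{b+\lambda i\in\ZZ+(-\vartheta^2,\vartheta^2]\}\Big|\le C\sqrt{L\log L}
\end{equation}
for all intervals $I$ of indices, all $b,\lambda\in\RR$ and all $\vartheta\in\Theta$. Indeed, we may assume $(b,\lambda)\in[0,1)^2$. For fixed $\vartheta$, the indicators are determined by an arrangement of $O(L^2)$ lines in this square. Hence only $O(L^7)$ different sums occur. Choose the $\varsigma_{2i}$ independently at random, put $\varsigma_{2i+1}=-\varsigma_{2i}$, and apply Hoeffding's inequality and a union bound.

Let $A$ be the union of the $\Omega_i$ with $\varsigma_i=1$, and let $B$ be the union of the others. Averages over these sets are written $\langle\cdot\rangle_A$ and $\langle\cdot\rangle_B$. For $x\in A\cup B$ with offset $y\in Y$, define
\[
I_x=x+[-rh,rh]e_1,\qquad x^v=x+\sgn(y_1)\frac vS\,e_1.
\]
Thus $x^v\in I_x$ when $|v|\le rhS$.

\medskip\noindent\textbf{The regression function.}
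Let $\psi$ be smooth, odd and supported in $(-\frac12,\frac12)$, with $|\psi|\le1$ and $\psi=1$ on $[\frac1{32},\frac13]$. For signs $\xi_{j,k}$ to be chosen, put
\[
w_j(t)=\sum_{k=1}^{2n}\xi_{j,k}\psi(t/h-k),\qquad \chi(x)=\prod_{j=1}^dw_j(x_j).
\]
Each $w_j(x_j)$ is constant and equal to $\pm1$ on every $I_x$. Let $0\le\zeta_1\le1$ be a smooth function of $x_2$, independent of $n$, that equals $1$ on $A$ and $0$ on $B$. For $0\le\delta\le1$ take
\begin{equation}\label{regression}
f_\rho=\zeta_0\Big[\zeta_1\Big(1-s\big(d+1+\sum_jw_j(x_j)\big)\Big)+(1-\zeta_1)G^{-1}(\delta/4)\Big].
\end{equation}
Then $0\le f_\rho\le1$. Its $X^{2,\infty}$ norm is at most $C$, since each $sw_j$ depends on one variable and has two bounded derivatives. So every distribution with this regression function belongs to $\cP_p$.

On the segments of $B$ we have $\ft=\delta/4$. On those of $A$, expanding in the signs $w_j$ gives
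\begin{equation}\label{walsh}
\ft=1+T+c_*\chi,\qquad T=\sum_{J\subsetneq\{1,\dots,d\}}c_J\prod_{j\in J}w_j(x_j),\qquad |c_J|\le Cs^a.
\end{equation}
All sign vectors occur equally often on $A$, so $\langle\chi\ft\rangle_A=c_*$. By \eqref{endpoint},
\[
\lim_{s\to0}s^{-a}c_*=-2^{1-a-d}\sum_{i=0}^d(-1)^{d-i}\binom di(1+2i)^a.
\]
The sum is a $d$th difference of $u^a$. It is nonzero by the mean value theorem, because $a\notin\NN$. Hence
\begin{equation}\label{top}
|c_*|\asymp s^a.
\end{equation}

\medskip\noindent\textbf{Networks on these points.}
Fix a representation of $f\in\HH_M$, and let $\partial_1^+$ denote the right derivative. For $x\in A\cup B$ put
\[
U_f(x)=\frac{\sgn(y_1)}S\,\partial_1^+f(x),\qquad V_f(x)=\frac1S{\sum_k}'|\beta_k|.
\]
The primed sum is over the neurons with $\alpha_{k,1}\ne0$ whose hyperplane $\alpha_k\cdot x=b_k$ meets $I_x$. Only these neurons change the slope of $f$ along $I_x$, so
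\begin{equation}\label{slope}
|f(x^v)-f(x^{v'})-(v-v')U_f(x)|\le|v-v'|V_f(x),\qquad |v|,|v'|\le rhS.
\end{equation}

\begin{lemma}\label{geometry}
The constant $L$ and the signs $\xi_{j,k}$ can be chosen so that every $f\in\HH_M$ satisfies
\begin{enumerate}
\item[(a)] $\langle V_f\rangle_A\le\frac1{10}$ and $\langle V_f\rangle_B\le\frac1{10}$;
\item[(b)] $|\langle U_f\rangle_A-\langle U_f\rangle_B|\le\frac1{10}$;
\item[(c)] $|\langle\chi f\rangle_A|\le Cs^a(\log n)^{-d/2}$.
\end{enumerate}
\end{lemma}

\begin{proof}
In (a) and (b) the constants $C$ are independent of $L$.

(a) Fix values of $x_3,\dots,x_d$ occurring in $A\cup B$. The resulting plane contains $4Ln^2$ points of $A\cup B$. A hyperplane with $\alpha_1\ne0$ cuts it in a line. This line meets $O(n)$ of the mesh squares of side $h$, and at most four segments in each. Both averages are therefore at most $(M/S)\,C/(Ln)\le C/L$.

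(b) For $\alpha_1\ne0$,
\[
\partial_1^+\sigma(\alpha\cdot x-b)=\text{const}+|\alpha_1|\mathbf 1\{x_1\ge ht\},
\]
where $t$ is an affine function of $x_2,\dots,x_d$. Consider a row, that is, the $2n$ points with given $x_2,\dots,x_d$. They share one value of $\vartheta$. The average over the row of $\sgn(y_1)$ times this derivative equals
\[
\frac{|\alpha_1|}{2n}\,\mathbf 1\{\tfrac12\le t\le n+\tfrac12\}\,\mathbf 1\{t\in\ZZ+(-\vartheta^2,\vartheta^2]\}.
\]
When a row of $\Omega_0$ is translated to $\Omega_i$, the number $t$ is affine in $i$. The first indicator then selects an interval of indices. Apply \eqref{signs}, average over the rows of $\Omega_0$, and sum over the neurons. This gives
\[
|\langle U_f\rangle_A-\langle U_f\rangle_B|\le\frac MS\cdot\frac1{2n}\cdot\frac{C\sqrt{L\log L}}L\le C\sqrt{\frac{\log L}L}.
\]
We now fix $L$ so large that (a) and (b) hold.

(c) Write $A=\{h(k+y):k\in K,\ y\in Y\}$, where $K\subset\{1,\dots,2n\}^d$ and $|K|=n^d/2$. Then
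\[
\langle\chi\,\sigma(\alpha\cdot x-b)\rangle_A=\frac1{|K|}\sum_{k\in K}\xi_{1,k_1}\cdots\xi_{d,k_d}\,d_k,
\]
where $d_k$ is the average over $y\in Y$ of $\sigma(h\alpha\cdot(k+y)-b)\prod_j\sgn y_j$. This signed average annihilates affine functions, as $d\ge2$. So $|d_k|\le h$, and $d_k=0$ except on the $O(n^{d-1})$ cells cut by the hyperplane.

Choose the $\xi_{j,k}$ independently at random. Applying Khintchine's inequality in each of the $d$ groups of signs bounds the $L_l$ norm of the displayed quantity by $Cl^{d/2}n^{-(d+3)/2}$ for $l\ge2$. The quantity is Lipschitz in $(\alpha,b)$. Take an $n^{-d-1}$-net of these parameters, of size at most $n^C$, and let $l=\log n$. For some choice of signs we obtain
\[
\sup_{\alpha,b}|\langle\chi\,\sigma(\alpha\cdot x-b)\rangle_A|\le Cn^{-(d+3)/2}(\log n)^{d/2}.
\]
Since $\langle\chi\rangle_A=0$, the claim follows from \eqref{scale}.
\end{proof}

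The count of cut cells in (c) is a standard device of geometric discrepancy theory \cite{Mat}.

\begin{proof}[Proof of the lower bound in Theorem \ref{Thm2}]
Take $\delta=0$ and let $\rho_X$ be uniform on $A$. For $f\in\HH_M$, Lemma \ref{geometry}(c) and \eqref{top} give
\[
\langle|f-\ft|\rangle_A\ge|c_*|-|\langle\chi f\rangle_A|\ge cs^a.
\]
Hence $\langle\varrho((f-\ft)/s^a)\rangle_A\ge c$. Since $1-f_\rho\asymp s$ on $A$, Lemma \ref{loss}(a) yields $\cD(\HH_M)\ge cs^q$. This is the claim for $M\ge M_0$. Smaller $M$ follow by monotonicity.
\end{proof}

We now turn this approximation error into wrong signs.

\begin{lemma}\label{transfer}
There is $c_0=c_0(d,\eta)\in(0,1)$ with the following property. Suppose that $M_0\le M\le N^2$ and
\begin{equation}\label{conditions}
\begin{gathered}
s^{q/2}\le\delta\le c_0\min\{1,Ms\},\qquad \varepsilon^2\log N\le c_0s^q,\\
n^d\log n\le c_0N\min\{s,s^q/\delta^2\}.
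\end{gathered}
\end{equation}
Then there is $\rho\in\cP_p$ with $f_\rho\ge c\delta$ a.e.\ and
\[
\EE\{\cR(\sgn f_z)-\cR(f_c)\}\ge cs^q/\delta.
\]
\end{lemma}

\begin{proof}
We choose a small constant $\omega\le\frac14$, then $c_0\le\omega$, and then $M_0$. The constants $C$ below do not depend on these choices. Let $\mu=s^q/\delta^2\le1$.

\emph{Step 1: the marginal.} Use the regression function \eqref{regression} and the points
\[
x^*=x^{c_*\chi(x)}\quad(x\in A),\qquad
x^+=x^{\delta/4-T(x)},\quad x^-=x^{-3\delta/4-T(x)}\quad(x\in B).
\]
Each lies on its segment $I_x$. Indeed, $rhS=rMs/800$, while $\delta\le c_0Ms$ and $s^a=o(Ms)$ by \eqref{scale}. Spread mass $\mu/4$ uniformly over the $x^+$ and mass $\omega\mu$ uniformly over the $x^-$. Spread the remaining mass, which is at least $\frac12$, uniformly over the $x^*$.

\emph{Step 2: a competitor.} With $\Lambda(t)=\mathrm{dist}(t,\ZZ)$, put
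\[
g(x)=Sh\big(\Lambda(x_1/h)-\Lambda(x_2/h)^2\big),\qquad f_0=\zeta_1+T+g.
\]
By the choice of $Y$, we have $g(x^v)=v$ on every segment. Thus $f_0=\ft$ at all $x^*$ and $x^+$, and $f_0=\ft-\delta$ at all $x^-$.

By \eqref{univariate}, $g$ needs weight at most $68Sn<M/2$, and $\zeta_1$ needs weight $C$. Each term of $T$ depends on at most $d-1$ variables. By Lemma \ref{ridge}(b), $T$ can therefore be approximated within $s^{2q}$ with weight $Cs^an^{(d+2)/2}\log n=o(M)$. Lemma \ref{loss}(b) and the local Lipschitz continuity of $\phi$ give
\[
\cD(\HH_M)\le C\omega\mu\delta^2+Cs^{2q}\le C\omega s^q.
\]

\emph{Step 3: the error before truncation.} The measure $\rho$ has at most $Cn^d$ atoms, each of mass at least $c\omega n^{-d}\min\{s,\mu\}$. By Chernoff's bound and \eqref{conditions}, with probability at least $3/4$ every atom receives at least half of its expected number of samples. On this event
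\[
\cE(f_z)-\cE(\pi f_z)\le2[\cE_z(f_z)-\cE_z(\pi f_z)].
\]
Lemma \ref{oracle} and Markov's inequality now show that, with probability at least $1/2$,
\begin{equation}\label{small}
\cE(f_z)-\cE(\ft)\le C\omega s^q.
\end{equation}

\emph{Step 4: wrong signs.} Assume \eqref{small}, and write $f=f_z$ and $e=f-\ft$. By Lemma \ref{loss}(a),
\[
\langle\varrho(e(x^*)/s^a)\rangle_A\le C\omega,\qquad
\langle\varrho(e(x^+))\rangle_B\le C\omega\delta^2,\qquad
\langle\varrho(e(x^-))\rangle_B\le C\delta^2.
\]
In particular,
\[
\langle|e(x^*)|\rangle_A\le C\sqrt\omega\,s^a,\qquad \langle|e(x^+)|\rangle_B\le C\sqrt\omega\,\delta\le\delta/10.
\]
Apply \eqref{slope} with $v=c_*\chi(x)$ and $v'=0$, multiply by $\chi(x)$, and average over $A$. Since $\langle\chi\ft(x^*)\rangle_A=c_*$, we get
\[
|c_*|\,|\langle U_f\rangle_A-1|\le|c_*|\langle V_f\rangle_A+|\langle\chi f\rangle_A|+\langle|e(x^*)|\rangle_A.
\]
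By Lemma \ref{geometry} and \eqref{top}, $\langle U_f\rangle_A\ge\frac45$ for small $\omega$ and large $M_0$. Consequently $\langle U_f\rangle_B\ge\frac7{10}$. Applying \eqref{slope} to $x^+$ and $x^-$ gives $\langle e(x^+)-e(x^-)\rangle_B\ge\frac35\delta$, and hence
\[
\langle-e(x^-)\rangle_B\ge\delta/2.
\]

Let $E=\{x\in B:f(x^-)<0\}$ and $P=|E|/|B|$. Outside $E$ we have $-e(x^-)\le\delta/4$. Using $|u|\le\varrho(u)+\sqrt{\varrho(u)}$ and the Cauchy--Schwarz inequality,
\[
\delta/4\le\langle|e(x^-)|\mathbf 1_E\rangle_B\le C\delta^2+C\delta\sqrt P.
\]
Since $\delta\le c_0$, this gives $P\ge c$. The Bayes label at each $x^-$ is $1$, and $f_\rho(x^-)\asymp\delta$. On the event \eqref{small}, the excess misclassification error is therefore at least $c\omega\mu\delta=c\omega s^q/\delta$.
\end{proof}

\subsection{The learning exponent}

\begin{proof}[Proof of Theorem \ref{Thm3}]
For $M\le N^2$, Lemma \ref{oracle} and \eqref{compare}, applied to $\pi f_z$, give
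\[
\cL(N,M)\le C\Big(\sup_{\rho\in\cP_p}\cD(\HH_M)+\varepsilon^2\log N\Big)^{1/2}.
\]
In the regular case use Theorem \ref{Thm2}(i) with $M=(\log N)^C$. In the singular case Theorem \ref{Thm2}(ii) gives the upper bound in \eqref{curve}. For $M>N^2$ that bound is trivial, since $\varepsilon\ge1$.

For the lower bounds, Lemma \ref{easy}(b) settles $M\le M_0$. For larger $M$, use Lemma \ref{easy}(a) with $\nu=N/m^d$. Take the largest $m$ such that $m^d\le N$ and $Cm^{d+3/2}\log N\le M\sqrt N$. This gives
\begin{equation}\label{overfit}
\cL(N,M)\ge c\sqrt{m^d/N}\ge\frac{c\min\{1,\varepsilon\}}{\log N},
\end{equation}
which finishes the regular case.

In the singular case, \eqref{overfit} already gives the lower bound in \eqref{curve} if $M>N^2$ or $\varepsilon^2\log N>c_0s^q$. Otherwise we check \eqref{conditions} with $\delta=s^{q/2}$. Since $q<(d+7)/4<(d+3)/2$,
\[
\frac\delta{Ms}\le Cn^{q-(d+3)/2}(\log n)^d\longrightarrow0.
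\]
Moreover, $\varepsilon^2\le s^q$ and \eqref{scale} imply
\[
N^{d+3}\ge M^{2d}n^{2q(2d+3)}\ge cn^{d^2+7d+6q}(\log n)^{-2d^2}.
\]
As $d^2+7d+6q>(d+2)(d+3)$, we have $n^{d+2}\log n\le c_0N$ for large $M_0$. Lemma \ref{transfer} gives $\cL(N,M)\ge cs^{q/2}\approx M^{-q/\gamma}$. Together with \eqref{overfit}, this proves \eqref{curve}.

The two terms in \eqref{curve} are equal at $M=N^{\kappa\gamma/q}$, where both are $N^{-\kappa}$. This proves \eqref{kappa}. All our examples lie in $X^{2,\infty}(D)$, so the lower bounds hold for every $p$.
\end{proof}

\subsection{Rates under noise conditions}

\begin{proof}[Proof of Theorem \ref{Thm4}]
The upper bound follows from Theorem \ref{Thm2}(i), Lemma \ref{oracle} and the second line of \eqref{compare}.

Let $q\notin\NN$ and $d>4q$, so that $\gamma>2$. By Lemma \ref{easy}(b) we may assume $M\ge M_0$. Put $b=d+2q+4$.

Suppose first that $N\ge n^b$, and take $\delta=c_0$. We have $M\le N^2$, $Ms\ge1$ and $Ns^q\ge n^{d+4}$. Also,
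\[
(\varepsilon^2/s^q)^{2d+3}\le Cn^{d^2+7d+6q}N^{-(d+3)}\le CN^{-c},
\]
because $d^2+7d+6q<b(d+3)$. So \eqref{conditions} holds, and Lemma \ref{transfer} gives an error of at least $cn^{-2q}\ge cN^{-2q/b}$.

If $N<n^b$, then $M\ge cN^{\gamma/b}(\log N)^{-d}$. Apply Lemma \ref{easy}(a) with $\nu=1$ and $m=\lfloor N^{2\gamma/(b(d+3))}(\log N)^{-3}\rfloor$. The error is at least $cm^d/N\ge cN^{-6q/d}$, since
\[
0<1-\frac{2\gamma d}{b(d+3)}=\frac{6qd+6q+12}{b(d+3)}<\frac{6q}d.
\]
In each example $|f_\rho|$ is bounded below a.e.\ by a constant $t_0(d,\eta)>0$.
\end{proof}

\section{Discussion}

\begin{table}[h!]
\centering
\renewcommand{\arraystretch}{1.5}
\begin{tabular}{c c c}
\hline\hline
conjugate exponent & $\ft$ always Korobov & learning exponent\\
\hline
$q\in\NN$ or $q>d+1$ & yes & $\frac{d+3}{4d+6}$\\
$q\notin\NN$, $\frac{d+7}4\le q<d+1$ & no & $\frac{d+3}{4d+6}$\\
$q\notin\NN$, $q<\frac{d+7}4$ & no & $\frac{q(d+3)}{d^2+7d+6q}$\\
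\hline
\end{tabular}
\caption{Classification with $f_\rho\in X^{2,p}(D)$, $2\le p\le\infty$.}
\end{table}

For $p\ge2$, the networks of width $m$ constructed in \cite{Liu} lie in $\HH_M$ with $M=Cm^{(d+2)/(10d)}$. Theorem 2 there assumes an approximation error $O(m^{-2\eta(d+2)/(5d)})$. By our Theorem \ref{Thm2}, this hypothesis cannot hold uniformly on $\cP_p$ when $q\notin\NN$ and $d>5q-8$.

For $\eta=2$ and $p\ge2$, the exponent $(4d+8)/(9d+8)$ is derived in \cite{Liu} for the excess generalization error. The square root in the comparison inequality halves it, although the statement there does not show this. The resulting exponent is smaller than $(d+3)/(4d+6)$. For $p<2$ the exponents in \cite{Liu} tend to zero with $d$, while ours stays above $1/4$ for every integer $q$.

The slow rates are caused by points where the label is almost deterministic, and they can be removed by adding noise. Flip each training label independently with probability $1/4$. This replaces $f_\rho$ by $f_\rho/2$, keeps the Bayes rule, and halves the excess misclassification error of every classifier. Since $G(t/2)$ is smooth on $[-1,1]$, the proof for integer $q$ applies. It gives the exponent $(d+3)/(4d+6)$ for all $\eta>1$ and all $p$.

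Our lower bounds concern this algorithm with $M$ chosen before the sample is seen. They are not minimax bounds over all classifiers. The hard distributions have finite support and may depend on $N$ and $M$. We have not determined the powers of the logarithms, or the exact exponent for $q\notin\NN$ and $p<2$.

\section{Appendix}

We first prove Lemma \ref{ridge}. The Fourier slice decomposition was used to bound network norms in \cite{OWSS,MSX}. Here it is combined with product weights.

\begin{proof}[Proof of Lemma \ref{ridge}]
Let $\{\psi_l\}_{l\ge0}$ be a smooth even dyadic partition of unity on $\RR$. Split frequency space into the $d$ cones $|\xi_j|=\|\xi\|_\infty$. It suffices to treat $j=1$. Substituting $\xi=(t,tv)$, we write the contribution of this cone to $F(x)$ as
\[
\sum_{l\ge0}\int_{[-1,1]^{d-1}}g_{l,v}(x_1+v\cdot x')\,dv,\qquad x'=(x_2,\dots,x_d),
\]
where
\[
g_{l,v}(b)=(2\pi)^{-d}\int_\RR\psi_l(t)|t|^{d-1}\hat F(t,tv)e^{itb}\,dt.
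\]
By \eqref{univariate}, the $l$th term lies in $\overline{\HH_{M_l}}$ with
\[
M_l=C\int\big(|g_{l,v}'(0)|+\|g_{l,v}''\|_{L_1[-d,d]}\big)\,dv.
\]
For $l=0$ this is at most $C$. Let $l\ge1$ and $\lambda=2^l$.

(a) The function $H=\prod_j(1-\partial_j^2)F$ has $L_1$ norm at most $C$. So does its push-forward under $x\mapsto x_1+v\cdot x'$, whose Fourier transform is $\hat H(t,tv)$. Up to a constant, $g_{l,v}''$ is obtained from this push-forward by the multiplier
\[
\frac{\psi_l(t)|t|^{d+1}}{(1+t^2)\prod_j(1+t^2v_j^2)}.
\]
After rescaling $t$ by $\lambda$, the multiplier has fixed compact support and $C^2$ norm at most $C\lambda^{d-1}\prod_j(1+\lambda^2v_j^2)^{-1}$. This bounds the $L_1$ norm of its kernel. It therefore bounds $\|g_{l,v}''\|_{L_1(\RR)}$, and also $|g_{l,v}'(0)|$, since $g_{l,v}'$ vanishes at infinity. Integration in $v$ gives $M_l\le C$.

Since $|\hat F(\xi)|\le C\prod_j(1+\xi_j^2)^{-1}$, the terms beyond $l$ have a sum of size at most $C/\lambda$. So $C\log(2/\epsilon)$ terms suffice.

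(b) Both terms in the integrand of $M_l$ are at most $C\|g_{l,v}''\|_{L_2(\RR)}$, because the spectrum lies in $|t|\ge1$. Let $W(\xi')=\prod_{j\ge2}(1+\xi_j^2/n^2)$. By the Cauchy--Schwarz inequality and Plancherel's theorem,
\begin{align*}
M_l^2&\le C\int\frac{dv}{W(\lambda v)}\iint_{|t|\asymp\lambda}W(tv)|t|^{2d+2}|\hat F(t,tv)|^2\,dt\,dv\\
&\le C\Big(\frac n\lambda\Big)^{d-1}\lambda^{d-1}\int W(\xi')\,\xi_1^4\,|\hat F(\xi)|^2\,d\xi\le Cn^{d+3}.
\end{align*}
The Cauchy--Schwarz inequality with the weight $\prod_{j\ge1}(1+\xi_j^2/n^2)$ also gives
\[
\int_{|\xi_1|\ge\lambda}|\hat F|\le Cn^{(d+1)/2}\lambda^{-1/2}.
\]
So $C\log(2n/\epsilon)$ terms suffice.
\end{proof}

Composition operators on isotropic Sobolev spaces are classical; see \cite{RS}. The following mixed estimate rests on an averaged form of Glaeser's inequality $|u'|^2\le2u\|u''\|_\infty$ for nonnegative $u$ \cite{Glaeser}. We extend Korobov functions to $\RR^d$ by odd reflection in the faces of $D$.

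\begin{lemma}\label{composition}
Let $1\le p\le\infty$, $|F|\le1$, $\|F\|_{X^{2,p}(D)}\le R$ and $0<s\le1$. Suppose that $\Phi\in C^{2d}[-1,1]$ vanishes for $1-|t|>2s$, and that $|\Phi^{(i)}|\le Cs^{-i}$ for $0\le i\le2d$. Then
\[
\|\partial^k[\Phi(F)]\|_{L_p([-2,2]^d)}\le C\big(s^{-1}\log(2/s)\big)^{\|k\|_1/2},\qquad k\in\{0,1,2\}^d.
\]
\end{lemma}

\begin{proof}
Let $H=\partial_1^2\cdots\partial_d^2F$, and let $K$ be the Dirichlet Green function of $d^2/dx^2$ on $[-1,1]$. Since $F$ vanishes on $\partial D$, we have $F(x)=\int_D\prod_jK(x_j,t_j)H(t)\,dt$ on $D$. Both $K$ and $\partial_xK$ are bounded by $1$. With $J=\{j:k_j=2\}$, it follows that
\begin{equation}\label{majorant}
|\partial^kF(x)|\le H_J(x_J):=\int_{[-1,1]^{J^c}}|H(x_J,t)|\,dt,\qquad \|H_J\|_{L_p}\le C.
\end{equation}
These bounds extend by reflection.

Assume first that $F$ is smooth. Consider a point where $1-|F|\le2s$, and put $w=|\partial_jF(x)|\le C$. Taylor's formula for the nonnegative function $1-F$ or $1+F$ gives
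\[
w\le\frac{2s}r+\int_{-r}^rH_{\{j\}}(x_j+t)\,dt,\qquad r>0.
\]
If $w>4s$, take $r=4s/w\in[cs,1]$ to obtain $w^2\le(8s/r)\int_{-r}^rH_{\{j\}}(x_j+t)\,dt$. In all cases, therefore,
\begin{equation}\label{glaeser}
|\partial_jF(x)|^2\le Cs\,m_j(x_j),\qquad m_j(u)=1+\int_{-1}^1\frac{H_{\{j\}}(u+t)}{|t|+s}\,dt.
\end{equation}
By Young's inequality, $\|m_j\|_{L_p[-2,2]}\le C\log(2/s)$.

By the chain rule, $\partial^k[\Phi(F)]$ is a sum of terms $\Phi^{(i)}(F)\prod_{l=1}^i\partial^{k^l}F$, with nonzero multi-indices satisfying $k^1+\dots+k^i=k$. Suppose that $i_1$ of the factors have order one. Then $i_1+2(i-i_1)\le\|k\|_1$. Bound these factors by \eqref{glaeser} and the others by \eqref{majorant}. The resulting power of $s$ is $s^{-i+i_1/2}\le s^{-\|k\|_1/2}$.

Each variable is differentiated at most twice in total. So it occurs either in at most one majorant $H_J$ and in no $m_j^{1/2}$, or in no $H_J$ and in at most two factors $m_j^{1/2}$. The $L_p$ norm of the product of majorants therefore factorizes, and it is at most $C\log^{i_1/2}(2/s)$. This proves the bound for smooth $F$.

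In general, mollify the extension with a nonnegative tensor product of even kernels. This preserves the boundary values, the bound $|F|\le1$ and the norm bound. The mollified functions converge uniformly, and their top derivatives converge in $L_1$. By \eqref{majorant}, each product $\prod_l\partial^{k^l}F$ is the value of a bounded multilinear map of $H\in L_1$ into $L_1$. Hence the chain rule passes to the limit, and so does the bound.
\end{proof}

Let $0\le\zeta\le1$ be smooth, equal to $1$ on $(-\infty,1]$ and to $0$ on $[2,\infty)$. For dyadic $s\le\frac14$ define
\[
G_s(t)=G(t)+(\sgn t-G(t))\,\zeta\Big(\frac{1-|t|}s\Big),\qquad \Phi_s=s^{-a}(G_{s/2}-G_s).
\]
The function $G_{1/4}$ is smooth, and $\Phi_s$ is supported where $s/2\le1-|t|\le2s$. The $i$th derivative of \eqref{endpoint} is $O(u^{a-i})$, so $\Phi_s$ satisfies the hypotheses of Lemma \ref{composition}. For dyadic $s_0\le\frac14$,
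\begin{equation}\label{dyadic}
G_{s_0}=G_{1/4}+\sum_{2s_0\le s\le1/4}s^a\Phi_s,
\end{equation}
and $G_{s_0}\to G$ uniformly as $s_0\to0$.

\begin{proof}[Proof of Theorem \ref{Thm1}]
If $a\in\NN$, then $G$ is a rational function without poles on $[-1,1]$, and Lemma \ref{composition} applies with $s=1$. If $a>d$, use \eqref{dyadic} and the convergence of $\sum_ss^{a-d}\log^d(2/s)$. In both cases $G(F)$ vanishes on $\partial D$, since $G(0)=0$.

Now let $a<d$ and $a\notin\NN$. For $i\ge i_0$ with $i_0$ large, put $n_i=2^{i^2}$ and $I_i=[2^{-i-1},2^{-i}]$. Let $u(t)=n_i^{-2}\sin^2(\pi n_it)$ on $I_i$, and $u=0$ elsewhere. Then $u\in W^{2,\infty}$, so
\[
F=\zeta_0\Big(1-\sum_ju(x_j)\Big)\in X^{2,\infty}(D),\qquad 0\le F\le1.
\]
Divide $I_i^d$ into cubes of side $1/n_i$. On each cube, take the second difference of $G(F)$ with step $1/(2n_i)$ in every variable. Its absolute value is
\[
2^d\Big|\sum_{l=0}^d(-1)^l\binom dlG(1-ln_i^{-2})\Big|\ge cn_i^{-2a},
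\]
by \eqref{endpoint} and the mean value theorem, as in \eqref{top}. If $G(F)\in X^{2,1}(D)$, this difference is at most $(2n_i)^{-d}$ times the integral of $|\partial_1^2\cdots\partial_d^2[G(F)]|$ over the cube. Summing over the cubes gives
\[
\|G(F)\|_{X^{2,1}(D)}\ge c\,2^{-id}n_i^{2d-2a}\longrightarrow\infty,
\]
a contradiction.
\end{proof}

\begin{proof}[Proof of the upper bounds in Theorem \ref{Thm2}]
Before applying Lemma \ref{ridge}, we multiply by a fixed smooth cutoff that equals $1$ on $D$ and is supported in $[-2,2]^d$. Changing a function bounded by $1$ by at most $\epsilon\le1$ in the uniform norm changes $\cE$ by at most $C\epsilon$.

If $q\in\NN$, apply Lemma \ref{composition} to $\Phi=G$ with $s=1$, and then Lemma \ref{ridge}(a). This proves (i) for integer $q$ and every $p\ge1$.

For general $q$ let $p\ge2$. The value $G_{s_0}(t)$ lies between $G(t)$ and $\sgn t$, and equals $G(t)$ when $1-|t|\ge2s_0$. By convexity and Lemma \ref{loss}(b),
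\[
\cE(G_{s_0}(f_\rho))-\cE(\ft)\le Cs_0^q.
\]
Approximate $G_{1/4}(f_\rho)$ within $s_0^q$ as in the integer case. Approximate each $\Phi_s(f_\rho)$ in \eqref{dyadic} within $s_0^q$ by Lemmas \ref{composition} and \ref{ridge}(b), with $n=(s^{-1}\log(2/s))^{1/2}$. Since $a-(d+3)/4=-\gamma/2$, we obtain
\[
\cD(\HH_M)\le Cs_0^q\qquad\text{whenever}\qquad M\ge C\max\{1,s_0^{-\gamma/2}\}\log^C(1/s_0).
\]
For $\gamma\le0$ this gives (i). For $\gamma>0$ and large $M$, take $s_0\asymp M^{-2/\gamma}(\log M)^{C'}$ with $C'$ large to obtain the upper bound in (ii). For bounded $M$ it follows from $\cD(\HH_M)\le\cE(0)=1$.
\end{proof}

\end{document}
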